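# A SHORT PROOF OF THE MONOTONICITY OF MULTIPLICATIVE ALGORITHMS FOR NONNEGATIVE MATRIX FACTORIZATION WITH β-DIVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of a theorem of Nakano et al.: for every real β, the multiplicative updates for nonnegative matrix factorization, with a suitable exponent depending on β, do not increase the β-divergence. The change in each term of the objective function is written as an integral and bounded by the signed areas of two rectangles. After weighting, the first rectangles cancel because of the update rule, and the second because of the definition of the matrix product. One computation covers all β, and no auxiliary function is minimized.

## 1. INTRODUCTION

Nonnegative matrix factorization (NMF) approximates a nonnegative matrix $\mathbf Y$ by a product $\mathbf{HU}$ of nonnegative factors. The error is often measured by a β-divergence and reduced by multiplying each entry of a factor by a ratio of two nonnegative sums. Lee and Seung [1] showed that such updates are monotone for $\beta=1$ and $\beta=2$, and Kompass [2] covered the interval between these values.

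Nakano et al. [3], and independently Févotte and Idier [4], obtained monotone updates for every real β by raising the ratio to a suitable power. Their proofs, like the later generalizations [5, 6, 7, 8], bound the convex and the concave terms of the objective function by different inequalities, and then minimize the resulting auxiliary function.

This paper proves the same theorem [3, Theorem 1] by summing one scalar inequality. The only tools are the fundamental theorem of calculus and the monotonicity of powers. As in that theorem, the conclusion concerns the values of the objective function, not the convergence of the factors.

Section 2 fixes the notation, and Section 3 surveys the existing proofs. Section 4 states and proves the theorem, and Section 5 compares the argument with its predecessors.

## 2. NMF AND THE β-DIVERGENCE

Let $\mathbf Y=(Y_{\omega,t})$, $\mathbf H=(H_{\omega,k})$ and $\mathbf U=(U_{k,t})$ be nonnegative matrices of sizes $\Omega\times T$, $\Omega\times K$ and $K\times T$. The objective function is

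$$
\mathcal J_\beta(\mathbf H,\mathbf U)=\sum_{\omega,t}d_\beta\big(Y_{\omega,t}\,\big|\,(\mathbf{HU})_{\omega,t}\big), \tag{1}
$$

where, for $x,y>0$,

$$
d_\beta(y|x)=\begin{cases}
\dfrac{y^\beta}{\beta(\beta-1)}+\dfrac{x^\beta}{\beta}-\dfrac{yx^{\beta-1}}{\beta-1} & (\beta\ne0,1)\\[2mm]
y\log(y/x)+x-y & (\beta=1)\\[1mm]
y/x-\log(y/x)-1 & (\beta=0).
\end{cases}
$$

For every β, including $0$ and $1$, we have

$$
\frac{\partial}{\partial x}d_\beta(y|x)=x^{\beta-1}-yx^{\beta-2}. \tag{2}
$$

The updates of [3, 4], which are applied one after the other, are

$$
\mathbf H\leftarrow\mathbf H\cdot\left(\frac{(\mathbf Y\cdot(\mathbf{HU})^{\beta-2})\,\mathbf U^T}{(\mathbf{HU})^{\beta-1}\,\mathbf U^T}\right)^{\varphi(\beta)}, \tag{3}
$$

$$
\mathbf U\leftarrow\mathbf U\cdot\left(\frac{\mathbf H^T(\mathbf Y\cdot(\mathbf{HU})^{\beta-2})}{\mathbf H^T(\mathbf{HU})^{\beta-1}}\right)^{\varphi(\beta)}. \tag{4}
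$$

Here dots, fractions and powers act entry by entry, and

$$
\varphi(\beta)=\begin{cases}1/(2-\beta)&(\beta<1)\\ 1&(1\le\beta\le2)\\ 1/(\beta-1)&(\beta>2).\end{cases} \tag{5}
$$

Zero entries require some conventions. In the $(\omega,k)$ entry of (3), terms with $U_{k,t}=0$ are omitted from both sums, and $H_{\omega,k}$ is left unchanged if it is zero or if row $k$ of $\mathbf U$ is zero. The update is then always defined, and it agrees with the literal formula whenever the latter makes sense. Eq. (4) is read symmetrically. As usual, $d_\beta(0|x)=x^\beta/\beta$ for $\beta>0$ and $x\ge0$, while $d_\beta(0|x)=+\infty$ for $\beta\le0$ and $x>0$. The remaining values at $x=0$ play no role and may be fixed arbitrarily in $[0,+\infty]$.

## 3. CONVENTIONAL PROOFS

### 3.1. Convex–concave decomposition

An auxiliary function is an upper bound on the objective function that is exact at the current point, so that its minimizer is no worse than that point. In [3, 4], it is built by splitting $d_\beta$ into convex and concave parts. The convex part is bounded by Jensen's inequality, as in [1, 9], and the concave part by a tangent, as Cao et al. [10] had done for $\beta=0$. The splitting is different for $\beta<1$, $1\le\beta\le2$ and $\beta>2$. One then checks that the bound is convex, computes its gradient, and solves for the minimizer in each range.

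Cichocki et al. [5] extended this method to the Alpha-Beta divergences. Recently, Hood and Schein [8] carried it out for general tensor models and a class of losses that admit a convex–concave decomposition.

### 3.2. Comparison of exponents

Yang and Oja [6] treat objective functions made of several power terms. They bound each term by Jensen's inequality or by a tangent, and merge the bounds using the fact that $(z^a-1)/a$ is non-decreasing in $a$. The result is an auxiliary function with only two exponents, and the reciprocal of their difference is the exponent of the update. Zhao and Tan [7] use this construction in their convergence analysis of regularized NMF.

## 4. NEW PROOF

The result to be proved is the following.

**Theorem 1** ([3]). *Let β be any real number, and let $\mathbf Y$, $\mathbf H$, $\mathbf U$ be nonnegative, with zero entries treated as in Section 2. Then neither update (3) nor update (4) increases $\mathcal J_\beta$.*

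We first bound the change in a single term of (1), and then add up the bounds. Put

$$
p=\max(\beta-1,\,0),\qquad q=\min(\beta-2,\,0),
$$

so that (5) reads $\varphi(\beta)=1/(p-q)$.

**Lemma 1.** *Let $x,y>0$ and $g(z)=x^{\beta-1}z^{p}-yx^{\beta-2}z^{q}$. Then for all $r,s>0$,*

$$
\frac{d_\beta(y|sx)-d_\beta(y|x)}{x}\le(r-1)\,g(r)+(s-r)\,g(s). \tag{6}
$$

*Proof of Lemma 1.* By (2), the left-hand side equals

$$
\int_1^s\big(x^{\beta-1}z^{\beta-1}-yx^{\beta-2}z^{\beta-2}\big)\,dz .
$$

Since $p\ge\beta-1$ and $q\le\beta-2$, the integrand is at most $g(z)$ for $z\ge1$ and at least $g(z)$ for $z\le1$. On whichever side of $1$ the point $s$ lies, the integral is therefore at most

$$
\int_1^s g=\int_1^r g+\int_r^s g .
$$

Since $p\ge0\ge q$, the function $g$ is non-decreasing. Hence $\int_a^b g\le(b-a)\,g(b)$ for $a$ and $b$ in either order, which gives (6). □

*Proof of Theorem 1.* By transposition it suffices to treat (3), and we may do so one row $\omega$ at a time. Suppose first that all entries are positive. Write

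$$
y_t=Y_{\omega,t},\qquad c_{k,t}=H_{\omega,k}U_{k,t},\qquad x_t=\sum_k c_{k,t},
$$

and let $g_t$ be the function of Lemma 1 for $x_t,y_t$. The update multiplies $H_{\omega,k}$ by $r_k$, and hence $x_t$ by $s_t$, where

$$
r_k^{\,p-q}=\frac{\sum_t c_{k,t}\,y_t\,x_t^{\beta-2}}{\sum_t c_{k,t}\,x_t^{\beta-1}},\qquad
s_t=\frac{\sum_k c_{k,t}\,r_k}{\sum_k c_{k,t}}.
$$

These two equations can be rewritten as

$$
\sum_t c_{k,t}\,g_t(r_k)=0,\qquad \sum_k c_{k,t}\,(s_t-r_k)=0. \tag{7}
$$

Apply (6) to $(x_t,y_t,r_k,s_t)$, multiply by $c_{k,t}$, and sum over $k$ and $t$. By (7),

$$
\begin{aligned}
&\sum_t\big[d_\beta(y_t|s_tx_t)-d_\beta(y_t|x_t)\big]\\
&\qquad\le\sum_k(r_k-1)\sum_t c_{k,t}\,g_t(r_k)+\sum_t g_t(s_t)\sum_k c_{k,t}\,(s_t-r_k)=0 .
\end{aligned} \tag{8}
$$

This proves the theorem for positive matrices.

The same computation covers zero entries. We may assume that $\mathcal J_\beta$ is finite before the update. An entry $x_t=0$ remains zero, so its term does not change. Discard such $t$, and sum only over the pairs $(k,t)$ with $c_{k,t}>0$. For such a pair, $y_t>0$ implies $r_k,s_t>0$, so Lemma 1 applies. If $y_t=0$, finiteness forces $\beta>0$, and we extend $g_t(z)=x_t^{\beta-1}z^p$ by $g_t(0)=0$. This function is still non-decreasing and the integrals converge at $0$, so the proof of (6) holds for $r,s\ge0$. Finally, $r_k=0$ only if $y_t=0$ whenever $c_{k,t}>0$, and the first sum in (7) then vanishes term by term. Thus (7) and (8) remain valid. □

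## 5. COMPARISON WITH PREVIOUS PROOFS

The ingredients of the proof have precedents. The weights $c_{k,t}$ are those of [1, 9] without normalization. Up to scaling and an additive constant, a primitive of $g$ is the scalar auxiliary function of [4, Section 4.2]. The first step of Lemma 1 is the comparison of exponents of [6, 7], read at the level of derivatives. The cancellation of the second rectangle is the mechanism behind the supporting-line proof of Jensen's inequality.

What this paper contributes is the inequality (6), whose two terms match the two identities (7). It removes the following parts of the conventional proofs.

- **The decomposition.** No term of the divergence is classified as convex or concave, and there are no separate Jensen and tangent bounds. The comparison of exponents, which is an additional step in [6, 7], takes the place of the decomposition.
- **The ranges of β.** Lemma 1 uses only $p\ge\max(\beta-1,0)$ and $q\le\min(\beta-2,0)$. The three branches of (5) record the smallest value of $p-q$ that these conditions allow. Since the argument starts from (2), the logarithmic cases $\beta=0,1$ need neither separate formulas nor a passage to the limit.
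- **The minimization.** No auxiliary function of the matrix $\mathbf H$ is assembled, shown to be tight and convex, differentiated or minimized. The update rule enters once, as the first identity in (7).

## 6. CONCLUSIONS

We proved that the updates of Nakano et al. do not increase the β-divergence, for every real β and, under the conventions of Section 2, for all nonnegative matrices. The proof consists of one bound on an integral and two sums that vanish. Convergence of the factors is a separate question, which is studied for regularized objective functions in [7].
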